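# A Short Proof of the Linear Competitive Ratio of Rational Online Multi-Agent Path Finding without Rerouting

Claude

*Autonomous unpublished manuscript*

## Abstract

In online Multi-Agent Path Finding (MAPF), agents appear over time and must reach their goals without colliding. Ma (2021) calls an algorithm rational if it meets cost bounds derived from routing the agents one at a time. His main result is that, without rerouting, every rational algorithm has competitive ratio $\Theta(m)$ for $m$ agents with respect to flowtime and makespan. This holds even on a line, and even if each group of new agents is planned optimally. We give a shorter, self-contained proof. The upper bounds follow from one inequality and one exchange step. The lower bounds follow from an instance whose agents trace the zigzag $0,1,-1,2,-2,\dots$, so that the earlier agents act as a single obstacle that the next agent cannot pass. We also make a necessary correction to the definition of rationality, which only enlarges the class of algorithms covered.

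## 1 Introduction

Online MAPF (Švancara et al. 2019) asks for collision-free paths for agents that become known only when they are ready to move. A typical example is a warehouse junction that robots keep entering and leaving. A naive controller admits one robot at a time. A more ambitious one computes optimal paths for the new robots around those already planned.

Ma (2021) showed that these two controllers, and all other rational ones that never revise a path, are equally good in the worst case up to a constant factor. In this paper, we reprove that theorem in fewer steps.

### 1.1 Related Work

**Online MAPF:** The model, the classes of algorithms and the theorem are taken from Ma (2021), whose proof is the only earlier one that we know of. Our lower bound keeps his basic idea. Agents with alternating directions are released on a line, one per time step, and rationality forces them to move in sequence, whereas an offline plan groups them by direction. Morag et al. (2022) compare online solvers with solvers that know the future.

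**Routing on a Line:** It is well known that agents on a line can follow each other but cannot pass each other. This fact underlies bidirectional scheduling (Disser, Klimm, and Lübbecke 2015), and Bentert et al. (2026) use it to show that sequential routing can be optimal offline. We also recall linear worst-case gaps for planning one vehicle at a time from Stenzel (2008) and Schüpbach and Zenklusen (2011), though we have not compared their instances with ours. Widening zigzags are familiar from search on a line (Baeza-Yates, Culberson, and Rawlins 1993). Our proofs use none of these results.

### 1.2 Assumptions and Contributions

As in Ma (2021), agents may wait outside the graph before starting and disappear at their goals. We prove his main result (his Corollaries 15 and 16), including the fact that it applies to the naive algorithm and to optimally-rational algorithms without rerouting. We do not treat his separate results on NP-hardness and latency. For algorithms that reroute, we prove only the upper bound for rational ones.

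Our first contribution is to derive the upper bounds from one quantity, the time $B_k$ at which the naive algorithm finishes the first $k$ agents. This quantity also corrects the makespan bound in the original definition of rationality, which no algorithm can meet on all instances (Section 5).

Our second contribution is a hard instance that is easier to verify. In the original instance, all agents travel between the same two vertices. One therefore has to rule out that a new agent follows an earlier agent of the same direction, a check that the original proof leaves implicit. The offline plan also has to stagger its starting times. In our instance, each goal lies beyond all earlier trips and all start vertices are distinct, which removes both complications. Table 1 compares the two proofs.

| Step | Ma (2021) | This paper |
|---|---|---|
| Naive and optimally-rational algorithms are rational | Two inductions on service times (Thms. 7, 10) | Inequality (1) and one exchange for both objectives |
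| Upper bounds | Four estimates (Thms. 7, 8, 11, 12) | One line per objective |
| Online cost of the hard instance | Argued for two agents, then extended by analogy | One invariant, $p(t)\le z(t)$ |
| Offline cost of the hard instance | Staggered starts, exact sums, even $m$ | Two starting times, any $m$ |

*Table 1: The two proofs of the theorem for algorithms without rerouting.*

## 2 Online Multi-Agent Path Finding

An instance consists of a connected undirected graph and agents $a_1,\dots,a_m$ with integer *release times* $0\le r_1\le\dots\le r_m$. Agent $a_i$ has a start vertex and a goal vertex at distance $d_i\ge1$ from each other. We write $D_k=d_1+\dots+d_k$.

Agent $a_i$ enters the graph at its start vertex at a chosen integer time no earlier than $r_i$. In each step, it waits or moves along an edge. It is removed when it reaches its goal, at its *arrival time* $C_i$, and occupies no vertex from time $C_i$ on. Two agents may not occupy the same vertex at the same time (a *vertex collision*) or traverse an edge in opposite directions in the same step (an *edge collision*).

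A *plan* assigns collision-free paths to a set of agents. Its *flowtime* is the sum of their *service times* $C_i-r_i$, and its *makespan* is their largest arrival time.

## 3 Online MAPF Algorithms

An online algorithm learns of $a_i$ at time $r_i$. At each release time, it must produce a plan for all agents revealed so far. It is *$\alpha$-competitive* for an objective if its cost is always at most $\alpha$ times the offline optimum plus a fixed constant.

### 3.1 Controllability

An algorithm in **PLAN-NEW** never changes a path. At each release time, it makes one *call* to a planner, which adds paths for the new agents. An algorithm in **PLAN-NEW-SINGLE** instead makes one call per new agent, in order of index, and is a special case of PLAN-NEW. In both classes, each call plans a block $a_{h+1},\dots,a_k$ of agents with a common release time around the fixed paths of $a_1,\dots,a_h$.

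### 3.2 Optimal Rationality

**Definition 1 (Optimal Rationality).** An algorithm in one of these two classes is *optimally-rational* for flowtime, or for makespan, if every call chooses the paths of its block to minimize that objective for $a_1,\dots,a_k$.

## 4 Feasibility and SEQUENCE

The naive algorithm **SEQUENCE** sends each agent along a shortest path as soon as the agent is released and its predecessor has arrived. It belongs to PLAN-NEW-SINGLE and solves every instance, since it never has two agents in the graph. Its arrival times satisfy the single-server queue recursion (Lindley 1952)
$$B_0=0,\qquad B_k=\max(B_{k-1},r_k)+d_k .$$
Unrolling the recursion gives
$$B_k=\max_{1\le j\le k}\,(r_j+d_j+\dots+d_k)\;\le\; r_k+D_k. \tag{1}$$

## 5 Rationality and Competitive Ratio Upper Bounds

**Definition 2 (Rationality).** An online algorithm is *rational* if, at each release time, its plan for the revealed agents $a_1,\dots,a_k$ has flowtime at most $kD_k$ and makespan at most $B_k$.

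Definition 9 of Ma (2021) has the same flowtime bound. Its makespan bound is a single term of the maximum in (1), namely the term of the last $j$ with $r_j>r_1+D_{j-1}$, or of $j=1$ if there is none. Every algorithm that is rational in that sense is thus rational in ours, so our upper and lower bounds apply to it.

The maximum is needed for SEQUENCE to be rational, as Ma intends. For release times $0,4,5$ and distances $1,3,1$, the single term equals $6$, but no plan delivers $a_2$ before time $7$. The two definitions give the same bounds on the instances of Section 6.

### 5.1 Rationality of Optimally-Rational Algorithms

**Theorem 3.** *SEQUENCE is rational. So is every algorithm in PLAN-NEW-SINGLE or PLAN-NEW that is optimally-rational for flowtime or for makespan.*

*Proof.* It suffices to show that each call, with block $a_{h+1},\dots,a_k$, leaves a makespan of at most $B_k$. By (1), each agent of the block then has service time at most $B_k-r_k\le D_k$. Service times never change and $D_k$ increases with $k$, so the flowtime bound follows.

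SEQUENCE has makespan exactly $B_k$. For an optimally-rational algorithm, suppose that some call exceeds its bound, and take the first such call. Renumber its block in order of arrival. This changes neither $B_h$ nor $B_k$, since the block has a common release time.

Let $j\le k$ be the largest index such that $a_1,\dots,a_j$ all arrive by time $B_j$. Then $h\le j<k$. By the ordering and the maximality of $j$, we have $C_i>B_i$ for all $j<i\le k$. Give these agents their SEQUENCE paths instead. They now travel one at a time and start no earlier than $B_j$, when all other agents have left, so there is no collision. Each of them arrives strictly earlier, and the makespan drops to $B_k$. Both objectives thus decrease, which contradicts optimality. ∎

### 5.2 Competitive Ratio Upper Bounds

**Theorem 4.** *Every rational algorithm, with or without rerouting, is $m$-competitive for flowtime and for makespan.*

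*Proof.* Every plan has $C_i\ge r_i+d_i$ for all $i$. The flowtime of the algorithm is at most $mD_m$, and the optimal flowtime is at least $D_m$. By (1), its makespan is at most $r_m+D_m\le\sum_{i=1}^m(r_i+d_i)$, and each of these $m$ terms is at most the optimal makespan. ∎

## 6 Competitive Ratio Lower Bounds

### 6.1 Rational Algorithms in PLAN-NEW

**Theorem 5.** *For every $m\ge1$, there is an instance with $m$ agents on the $1\times(m+1)$ grid on which every rational algorithm in PLAN-NEW has makespan at least $m^2/2$ and flowtime at least $m^3/6$, while some offline plan has makespan at most $3m$ and flowtime at most $3m^2$.*

*Proof.* Let $x_0,x_1,x_2,\dots$ be the sequence $0,1,-1,2,-2,\dots$. The graph is the line on the $m+1$ consecutive integers $\{x_0,\dots,x_m\}$. Agent $a_i$ is released at time $i-1$ and travels from $x_{i-1}$ to $x_i$ (Figure 1). Thus $d_i=i$ and $B_i=B_{i-1}+d_i=i(i+1)/2$.

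```
vertex   -2   -1    0    1    2     online    offline
a1                  o---->          0 to 1    4 to 5
a2             <---------o          1 to 3    8 to 10
a3             o-------------->     3 to 6    4 to 7
a4        <-------------------o     6 to 10   8 to 12
```
*Figure 1: The instance for $m=4$, with the times of the trips.*

*Offline.* Start all odd agents at time $m$ and all even agents at time $2m$, and let each move straight to its goal. The agents of a group start at distinct vertices and move in lockstep in the same direction, so they do not collide. Each group is gone after $m$ steps. The makespan is thus at most $3m$, and the flowtime is at most $3m^2$.

*Online.* We show by induction that $a_i$ is at $x_{i-1}$ at time $B_{i-1}$ and then moves straight to $x_i$, arriving at time $B_i$. Release times are distinct, so rationality requires $C_i\le B_i$ for every $i$. This settles the case $i=1$.

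Let $i\ge2$ and $T=B_{i-1}$. The straight trips of the earlier agents cannot be changed, and they join into one walk $z(0),\dots,z(T)$ that ends at $x_{i-1}$. At every time $t<T$, an earlier agent occupies $z(t)$ and moves to $z(t+1)$. Mirroring the line if necessary, assume that $x_{i-1}<x_i$. Since the zigzag widens,
$$x_{i-1}\le z(t)<x_i\qquad\text{for }0\le t\le T.$$

Because $C_i\le T+d_i$, agent $a_i$ starts by time $T$. Let $p(t)$ be its position. We have
$$p(t)\le z(t)$$
when it starts, and this inequality persists up to time $T$. Indeed, if it holds at a time $t<T$, then $a_i$ has not reached $x_i$, and $p(t)<z(t)$ because there is no vertex collision. Then $p(t+1)>z(t+1)$ would require a swap along an edge, which is an edge collision.

Hence $p(T)\le z(T)=x_{i-1}$. The only way to reach $x_i$ by time $T+d_i$ is then to be at $x_{i-1}$ at time $T$ and move straight on. This completes the induction.

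The makespan is therefore $B_m\ge m^2/2$, and the flowtime is
$$\sum_{i=1}^m (B_i-r_i)=\sum_{i=1}^m\left(\binom i2+1\right)=\frac{m^3+5m}{6}\ge\frac{m^3}{6}.\qquad∎$$

Both ratios in Theorem 5 grow linearly in $m$, even after a fixed constant is subtracted from the online cost. Together with Theorems 3 and 4, this gives the main result.

**Corollary 6 (Ma 2021).** *Every rational algorithm in PLAN-NEW has competitive ratio $\Theta(m)$ for flowtime and for makespan, even on 4-neighbor 2D grids with a single row. This includes SEQUENCE and every algorithm in PLAN-NEW-SINGLE or PLAN-NEW that is optimally-rational for either objective.*

### 6.2 Constants

The original instance gives ratios of about $2m/7$ for makespan and $4m/15$ for flowtime. Stretching the zigzag improves on both constants, although Corollary 6 does not need this.

**Observation 7.** *On lines of unrestricted length, every rational algorithm in PLAN-NEW has competitive ratio at least $m/2$ for makespan and at least $(m+1)/3$ for flowtime.*

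*Reason.* Insert $L$ vertices into the edge $\{0,1\}$, which every agent crosses, so that $d_i=L+i$. The induction above is unchanged and gives $C_i=iL+i(i+1)/2$. The online makespan is thus at least $mL$, and the online flowtime is at least $m(m+1)L/2$. Offline, start the two groups at times $m$ and $L+2m$. The makespan is at most $2L+3m$, and the flowtime is at most $3mL/2+3m^2$. Now let $L\to\infty$. ∎

## 7 Conclusions

Ma's theorem on algorithms without rerouting reduces to three facts about the arrival times $B_k$ of SEQUENCE. Optimal planning of the new agents never exceeds them. Meeting them costs at most a factor of $m$. On a zigzag, meeting them forces quadratic makespan where linear makespan is possible. We leave open the best constants, which lie between the bounds of Observation 7 and Theorem 4. The lower-bound argument relies on fixed paths and does not extend to algorithms that reroute.
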